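# The Price of Shared Noise in Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave utility reinforcement learning (CURL) describes a large population whose members draw their noises independently. We ask what happens when they all receive the same noise, as drones do under the same weather. Let $S$ be the size of the model and $T$ the number of episodes. With unlimited computation, square-root dynamic regret remains attainable, even under adversarial objectives and drifting noise. In polynomial time it does not, and we determine the rate that replaces it. For every convex, Lipschitz, non-affine objective $f$ of finitely many population proportions, the optimal polynomial-time regret is of order $T\,\omega_f(\log T/\log S)$. Here $\omega_f(k)$ is the largest bias of $f$ evaluated at an empirical distribution of $k$ samples. The bounds match up to constant factors whenever $T$ is a large enough fixed power of $S$. The lower bound assumes the randomized Exponential Time Hypothesis. For quadratic tracking, the optimal regret is of order $T\log S/\log T$, and planning to accuracy $\delta$ takes time $S^{\Theta(1/\delta)}$.

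## 1 Introduction

Consider agents with finite state space $\mathcal X$ and finite action space $\mathcal A$, who move during an episode of $N$ steps according to
$$x_{n+1}=g_n(x_n,a_n,\epsilon_n).\tag{1}$$
The maps $g_n$ are known and the external noise $\epsilon=(\epsilon_n)_{n\le N}$ is observed. For a policy $\pi$, let $\mu^{\pi,\epsilon}$ be the sequence of state-action distributions conditional on $\epsilon$. Given a convex function $F$, one can pose two problems:
$$\min_\pi F\big(\mathbb E_\epsilon\,\mu^{\pi,\epsilon}\big)\qquad\text{or}\qquad \min_\pi \mathbb E_\epsilon\,F\big(\mu^{\pi,\epsilon}\big).\tag{2}$$
The first is CURL, and describes a large population in which each agent draws its own noise. The second describes a population that shares one draw. They coincide when $F$ is linear.

Marin Moreno, Brégère, Gaillard and Oudjane [1] study the first problem under (1), with adversarial objectives and a drifting noise law. Their algorithm, MetaCURL, runs in polynomial time and has regret $\tilde O(\sqrt T)$ when neither the dynamics nor the comparator changes. Their first motivating example is a fleet of drones exposed to the weather. Since one weather acts on the whole fleet, we ask what becomes of their guarantee when the noise is shared.

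**High-level idea.** Our algorithm, SquadCURL, simulates $k$ virtual agents, controls them jointly, and has the real population copy their average behavior. This takes time about $S^k$ and loses at most the sampling bias $\omega_f(k)$ per episode. A polynomial budget allows $k\approx\log T/\log S$. The main work is to show that no algorithm does substantially better, whatever the Lipschitz objective $f$.

**Comparisons.** The second problem in (2) is a mean-field control problem with common noise. Tabular methods for such problems discretize the simplex of population distributions [3, 4], at a cost exponential in $|\mathcal X|$. Motte and Pham [5] bound the distance between finite and infinite populations.

It is also a multistage stochastic convex program. The classical hardness results for those require very high accuracy or decision-dependent noise [6, 7]. For other classes of multistage programs, recent algorithms reach an error of $\delta$ per stage with a cost per decision of $\exp(\mathrm{poly}(1/\delta))$ oracle calls [8, 9]. Our lower bound holds at constant accuracy, excludes every running time $\phi(\delta)\,\mathrm{poly}(S)$ for our problem, and identifies the exponent of $S$. Table 1 compares the regret bounds.

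| Noise | Time | Regret | Source |
|---|---|---|---|
| independent | polynomial | $\tilde O\big(\sqrt{\Delta^{\pi^*}T}+T^{2/3}(\Delta^p)^{1/3}\big)$ | [1] |
| shared | unlimited | $\tilde O(\sqrt{\Delta T})$ | Prop. 5.3 |
| shared | polynomial | $T\omega_f(k)+\tilde O(\sqrt{\Delta T})$ | Thm. 5.1(i) |
| shared | polynomial | $\Omega(T\omega_f(k))$ | Thm. 5.1(ii) |

*Table 1. Here $k=\lceil\log T/\log S\rceil$, $\Delta^p$ is the variation of the transition kernels, and $\Delta^{\pi^*},\Delta$ are defined in (3).*

**Other related works.** Online CURL with unknown stationary dynamics is treated in [2]. Hardness is known for adversarially changing transitions [10], mean-field equilibria [11], and convex RL with finitely many trials [12]. Our hard instances are stationary, cooperative, convex and fully known to the learner.

Several of our tools are borrowed. Sparsification by sampling is classical (see [13]). Running an expert algorithm at each state comes from [14], our forecaster is a variant of [15], and the passage from interval regret to weighted regret follows [16]. Interactive proofs were used to prove hardness of stochastic optimization in [17]. We use the sum-check protocol [18], streaming evaluation of low-degree extensions as in [19], and the inner-product protocol of [20], which [21] brought to fine-grained complexity.

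**Contributions.**

- We determine the optimal polynomial-time regret under shared noise, up to constants, for every Lipschitz convex objective of finitely many population proportions.
- We obtain the corresponding optimal exponents for planning. For entropy and total variation they are also sharp in the dimension.
- We show that the obstruction is purely computational. With unlimited time there is a parameter-free dynamic regret bound that does not depend on the numbers of states and noise values.

**Notations.** We write $[d]=\{1,\dots,d\}$, $\mathcal S_{\mathcal B}$ for the simplex over a finite set $\mathcal B$, and $\mathcal S_d=\mathcal S_{[d]}$, with vertices $e_i$. Lipschitz constants refer to $\|\cdot\|_1$. Throughout, $T\ge2$.

## 2 General framework: CURL with shared noise

**Offline problem.** Agents start from a known law $\rho$. The noises $\epsilon_n\sim h_n$ are independent across steps and lie in a finite set $\mathcal E$. The size of the model is $S=N|\mathcal X||\mathcal A||\mathcal E|\ge 2$. Probabilities given as input are rationals of at most $S$ bits.

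A policy draws $a_n\sim\pi_n(\cdot\mid x_n,\epsilon_{<n})$. The past noise determines the current population distribution, so this class contains the usual mean-field feedback policies. The conditional law $\mu_n^{\pi,\epsilon}$ of $(x_n,a_n)$ depends only on $\epsilon_{<n}$. The loss of $\pi$ is
$$J(\pi)=\mathbb E_\epsilon F(\mu^{\pi,\epsilon}),\qquad F(\mu)=\sum_{n=1}^N f_n(\mu_n),$$
where each $f_n:\mathcal S_{\mathcal X\times\mathcal A}\to[0,1]$ is convex.

A policy has exponential size, so we never ask an algorithm to write one down. At step $n$ it outputs only the table $\pi_n(\cdot\mid\cdot,\epsilon_{<n})$ for the realized history, and then sees $\epsilon_n$.

**Online problem.** An oblivious adversary chooses objectives $F^t$ and noise laws $h^t$ for $t\in[T]$. The learner knows $g$ and $\rho$, observes the noise, and receives $F^t$ after episode $t$. Its random seed and the earlier episodes implicitly define its policy $\pi^t$. Against a non-random sequence of policies $(\pi^{t,*})$, its regret is
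$$R_T=\mathbb E\sum_{t=1}^T\big[J^t(\pi^t)-J^t(\pi^{t,*})\big].$$
Running times are totals over the $T$ episodes.

**Non-stationarity measures.** Let $\Delta^h_t=\max_n\|h^{t+1}_n-h^t_n\|_1$ and $\Delta_t^{\pi^*}=\max_{n,x,u}\|\pi_n^{t+1,*}(\cdot|x,u)-\pi_n^{t,*}(\cdot|x,u)\|_1$, where $u$ ranges over noise histories. Set
$$\Delta^h=1+\sum_{t<T}\Delta^h_t,\qquad \Delta^{\pi^*}=1+\sum_{t<T}\Delta_t^{\pi^*},\qquad \Delta=\Delta^h+\Delta^{\pi^*}.\tag{3}$$

**Objectives and sampling bias.** Fix a convex function $f$ on $\mathcal S_d$. In an *$f$-instance*, the states are partitioned into $d$ classes and $F^t(\mu)=f(z)$, where $z$ lists the masses of the classes at step $N$. For example, $z_1$ may be the fraction of devices switched on. The instance is *stationary* if $h^t$ does not depend on $t$.

If $\hat z_k$ is the empirical distribution of $k$ independent samples from $z$, define
$$\omega_f(k)=\sup_{z\in\mathcal S_d}\big[\mathbb E f(\hat z_k)-f(z)\big].$$

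**Complexity hypothesis.** The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, 3-SAT on $m$ variables has no bounded-error algorithm running in time $O(2^{cm})$. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs between one and three times. Apply the sparsification lemma [22], and replace the occurrences of each variable by copies linked in a cycle of implications. Then rETH gives $c_0\in(0,1)$ such that satisfiability of sparse formulas has no bounded-error algorithm running in time $O(2^{c_0m})$. The constants in our lower bounds may depend on $c_0$.

**Outline.** Section 3 explains the two bounds, Section 4 gives the algorithm, and Section 5 states the results. The appendices contain the proofs.

## 3 Main idea

**A squad that imitates the comparator.** Let $k$ agents follow a policy $\pi^*$, with independent randomization and the same noise. Given the noise, they are an independent sample from $\mu^{\pi^*,\epsilon}$. Their empirical distribution therefore has expected loss at most $J(\pi^*)+\omega_f(k)$. Together they form an ordinary MDP on $\mathcal X^k$ with a linear criterion, so we can learn to control them nearly as well. By Jensen's inequality, a population that reproduces their mean behavior does no worse than they do.

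**A population that checks a proof.** For the lower bound, the policy plays the prover in an interactive proof that a formula on $m$ variables is satisfiable. The shared noise supplies the public coins. Agents have $O(m/K)$ bits of memory, so $S=2^{O(m/K)}$, and deciding satisfiability takes time $S^{\Omega(K)}$.

Half of the agents run the verifier. They cannot remember the coins, so the other half store them. Giving a $1/K$ fraction of the coins to each of $K$ groups would not suffice, since a lie could then disturb a mass of only $1/K$. We store the coins in a Reed–Solomon code instead. A lie then creates a disagreement in most of $\Theta(K)$ groups. Further noise attaches an independent sign to each disagreement.

With an honest proof, the signs cancel exactly. If the formula is unsatisfiable, every policy leaves a fluctuation of order $1/\sqrt K$, as in a sample of $K$ agents. This is why the same function $\omega_f$ governs both bounds.

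## 4 SquadCURL Algorithm

### 4.1 Learning with expert advice

A forecaster chooses $p^t\in\mathcal S_{\mathcal B}$ and then sees losses $\ell^t\in[0,1]^{\mathcal B}$. Let $r^t(b)=\langle p^t,\ell^t\rangle-\ell^t(b)$. As in [1], we aggregate over starting times $s\in[T]$ and learning rates, here $\eta\in\Lambda=\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$:
$$W^t_{s,\eta,b}=\prod_{\tau=s}^{t-1}\big(1+\eta r^\tau(b)\big),\qquad p^t(b)\propto\sum_{s\le t}\sum_{\eta\in\Lambda}\eta W^t_{s,\eta,b}.\tag{4}$$
Empty products equal one.

### 4.2 Learning with linear costs

A *lifted system* has finite state and action spaces $\mathcal Y,\mathcal B$, a known initial law, and known dynamics $y_{n+1}=G_n(y_n,b_n,\epsilon_n)$. Its costs $c^t_n(y,b)\in[0,1]$ are determined before $\epsilon^t$ is drawn and are revealed afterwards.

We run one forecaster (4) at each $(n,y)$. Their outputs form a Markov policy $\sigma^t$. After the episode, set $\hat V^t_{N+1}=0$ and compute backwards
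$$\hat Q^t_n(y,b)=c^t_n(y,b)+\hat V^t_{n+1}\big(G_n(y,b,\epsilon^t_n)\big),\qquad \hat V^t_n(y)=\big\langle\sigma^t_n(\cdot|y),\hat Q^t_n(y,\cdot)\big\rangle.\tag{5}$$
The forecaster at $(n,y)$ receives the losses $\hat Q^t_n(y,\cdot)/N$.

### 4.3 From the squad to the population

The *squad* is the lifted system with $\mathcal Y=\mathcal X^k$, $\mathcal B=\mathcal A^k$ and initial law $\rho^{\otimes k}$, in which $g_n$ acts on every coordinate with the same noise. Its costs are
$$c^t_n(y,b)=f^t_n\Big(\frac1k\sum_{i=1}^k\delta_{(y^i,b^i)}\Big).\tag{6}$$

> **Algorithm 1: SquadCURL with squad size $k$.** In each episode $t$:
>
> 1. Obtain the squad policy $\sigma^t$ from the forecasters.
> 2. At each step $n$, compute by forward recursion the law of $(y_n,b_n)$ under $\sigma^t$, given $\epsilon^t_{<n}$. Let $\bar\mu_n$ be the average of its $k$ marginals. Output $\pi^t_n(a|x,\epsilon^t_{<n})\propto\bar\mu_n(x,a)$, arbitrarily at states of zero mass. Observe $\epsilon^t_n$.
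> 3. Receive $F^t$ and update the forecasters using (5) and (6).

## 5 Regret analysis

We state the main result first. Subsection 5.1 supplies its upper bound and Subsection 5.2 the ingredients of its lower bound. Appendix E assembles them.

**Theorem 5.1 (Main result).** *Let $f:\mathcal S_d\to[0,1]$ be convex, Lipschitz and not affine.*

*(i) With $k=\lceil\log T/\log S\rceil$, SquadCURL runs in time polynomial in $ST$. On every $f$-instance and against every sequence of policies,*
$$R_T\le T\omega_f(k)+\tilde O\big(N^{5/2}\sqrt{\Delta T}\big).$$

*(ii) Assume rETH. There is $c_f>0$ with the following property. For all integers $\kappa,k\ge1$ and every learner running in time $(ST)^\kappa$, there are arbitrarily large stationary $f$-instances on which, with $T=S^k$ and against a fixed policy,*
$$R_T\ge\frac{c_f}{\kappa}\,T\omega_f(k).$$
*This holds even if the learner is given the noise law.*

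Take a stationary instance, a fixed comparator and $T=S^k$ with $k\ge6$ fixed. Since $N\le S$, the second term in (i) is $o(T)$ as $S\to\infty$. The two bounds then match up to a factor independent of $k$, $S$ and $T$. The theorem concerns this joint regime. On a fixed instance with $T\to\infty$, the algorithm of Proposition 5.3 eventually becomes affordable.

### 5.1 Upper bound analysis

Both upper bounds allow general adversarial objectives, and neither algorithm needs to know $\Delta$. They are proved in Appendix B.

**Proposition 5.2 (Squad regret bound).** *For every $k\ge1$, SquadCURL uses $\mathrm{poly}(S^k,T)$ time and evaluations of the objectives, and*
$$R_T\le\sum_{t,n}\omega_{f^t_n}(k)+3kN^{5/2}\sqrt{\Delta T\log(T^2|\mathcal A|)}.$$

**Proposition 5.3 (Unlimited computation).** *If all $f^t_n$ are $L$-Lipschitz, some learner achieves*
$$R_T\le6LN^{5/2}\sqrt{\Delta T\log(T^2|\mathcal A|)}.$$

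### 5.2 Lower bound analysis

Write $\#\Phi$ for the number of satisfying assignments of a formula $\Phi$. The following construction, given in Appendix C, does not depend on the objective.

**Proposition 5.4 (Verifying population).** *There is an absolute constant $C_0$ such that the following holds for all integers $K\ge1$ and $M\ge16K$, and all $m\ge m_0(K,M)$. From a sparse formula $\Phi$ on $m$ variables and a prime $q\in[m^2,m^3]$, one can build in time $2^{C_0m/K}$ a stationary model of size $q\le S\le2^{C_0m/K}$. In this model each agent ends with a label $s\in[M]$ and a sign $\pm1$, and each label always has mass $1/M$. The mean signs $\tau_s$ of the agents with label $s$ satisfy:*

*(a) Under every policy, $(\tau_s)_s$ and $(-\tau_s)_s$ have the same law.*

*(b) If $q$ does not divide $\#\Phi$, some policy makes all $\tau_s$ zero almost surely.*

*(c) If $\Phi$ is unsatisfiable, then under every policy and for every $U\subseteq[M]$,*
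$$\mathbb E\Big|\sum_{s\in U}\tau_s\Big|\ge\frac{\sqrt{|U|}}4.$$

To convert this fluctuation into a loss, put $D^2f(z;v)=\frac12f(z+v)+\frac12f(z-v)-f(z)$ and
$$\gamma_f(M)=\sup D^2f\Big(z;\frac{\sqrt j}{8M}(e_i-e_{i'})\Big).\tag{7}$$
The supremum is over $j\in[M]$, $i\ne i'$, and $z\in\mathcal S_d$ with $\min(z_i,z_{i'})\ge j/(2M)$. The next estimate is in the spirit of the Ditzian–Totik bounds for Bernstein polynomials [23]. Appendix D proves it directly.

**Proposition 5.5 (Fluctuation and sampling bias).** *If $f$ is convex, Lipschitz and not affine, there are $c'_f>0$ and an integer $M_f$ such that*
$$\gamma_f(M)\ge c'_f\,\frac kM\,\omega_f(k)\qquad\text{whenever }M\ge\max(k,M_f).$$

The same arguments apply to planning, that is, to a single episode with known $h$.

**Corollary 5.6 (Planning).** *Let $f$ be as in Theorem 5.1. On $f$-instances, some controller running in time $S^{O(k)}$ has excess loss at most $\omega_f(k)$. Under rETH, every controller running in time $O(S^k)$ has excess loss at least $c_f\omega_f(k)$ on arbitrarily large instances.*

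For the standard imitation and exploration objectives we can also track the dimension. Let $\mathrm{TV}(z)=\frac12\sum_i|z_i-1/d|$ and $\mathrm{KL}(z)=\sum_iz_i\log(dz_i)$.

**Corollary 5.7 (Imitation and exploration).** *Assume rETH and let $d$ be even. The lower bound of Theorem 5.1(ii) holds in the form*
$$R_T\ge cT\min\Big\{1,\sqrt{\tfrac d{\kappa k}}\Big\}\ \text{ for }\mathrm{TV},\qquad R_T\ge cT\min\Big\{1,\tfrac d{\kappa k}\Big\}\ \text{ for }\mathrm{KL},$$
*with $c>0$ independent of $d,\kappa,k$. With $T=\kappa=1$, the same bounds hold for controllers running in time $O(S^k)$.*

Table 2 lists the resulting rates.

| $f(z)$ | $\omega_f(k)$ | Order of optimal polynomial-time regret | Time to plan within $\delta$ |
|---|---|---|---|
| $(z_1-\frac12)^2$ | $1/(4k)$ | $T\log S/\log T$ | $S^{\Theta(1/\delta)}$ |
| $\lvert z_1-\frac12\rvert$ | $\Theta(k^{-1/2})$ | $T\sqrt{\log S/\log T}$ | $S^{\Theta(1/\delta^2)}$ |
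| $\mathrm{TV}$ | $\le\frac12\sqrt{d/k}$ | $T\sqrt{d\log S/\log T}$ | $S^{\Theta(d/\delta^2)}$ |
| $\mathrm{KL}$ | $\le d/k$ | $Td\log S/\log T$ | $S^{\Theta(d/\delta)}$ |

*Table 2. Rates under rETH, for $T=S^k$ with $k\ge\max(6,d)$ and for small constant $\delta$.*

The second row is the third with $d=2$. The last two bounds on $\omega_f$ follow from $\mathbb E\chi^2(\hat z_k,z)\le d/k$, where $\chi^2(y,z)=\sum_{i:z_i>0}(y_i-z_i)^2/z_i$. For KL, Proposition 5.2 is applied after dividing the objective by $\log d$.

## 6 Conclusion, discussion, and future work

Whether the external noise is shared makes no difference in linear RL. Under rETH, for every non-affine objective considered here, it decides whether square-root regret can be reached in polynomial time. Up to constants, the best use of a time budget $S^k$ is to simulate $k$ agents.

Our upper bounds hold in expectation, and we have not optimized their dependence on $N$. Our lower bound uses a comparator that reacts to the shared noise, as an optimal controller does. This leaves a question open: *can an efficient learner obtain square-root regret under shared noise against policies that see only the agent's own state?*

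## A Learning with expert advice

Let $C_T=\log(T^2|\mathcal B|)$.

**Lemma A.1.** *For every $b$ and all weights $w^t\ge0$, the forecaster (4) satisfies*
$$\sum_tw^tr^t(b)\le3\sqrt{C_T\Big(w^1+\sum_{t<T}|w^{t+1}-w^t|\Big)\sum_tw^t}.$$

*Proof.* Since $\sum_bp^t(b)r^t(b)=0$, the sum of all $W^t_{s,\eta,b}$ is constant in $t$. It equals $T|\Lambda||\mathcal B|\le e^{C_T}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get for every interval $I$ and every $\eta\in\Lambda$
$$\sum_{t\in I}r^t(b)\le C_T/\eta+\eta|I|.$$
If $|I|\ge C_T$, choose $\eta\in\Lambda$ between $\frac12\sqrt{C_T/|I|}$ and $\sqrt{C_T/|I|}$. Otherwise bound the sum by $|I|$. In both cases it is at most $3\sqrt{C_T|I|}$.

For $u\ge 0$, suppose $\{t:w^t>u\}$ consists of $j(u)$ maximal intervals of total length $l(u)$. By Cauchy–Schwarz, the sum of $r^t(b)$ over this set is at most $3\sqrt{C_Tj(u)l(u)}$. Integrate over $u$ and apply Cauchy–Schwarz again, using $\int l=\sum_tw^t$ and $\int j\le w^1+\sum_t|w^{t+1}-w^t|$. ∎

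Finite precision is harmless. Rounding each $p^t$ to within $1/T$ in $\|\cdot\|_1$ multiplies the sum of the $W$'s by at most $1+1/T$ per round, which adds at most $1$ to $C_T$. Rounding the costs to within $1/(NT)$ changes the regret by $O(1)$. All numbers then have polynomial bit length. The explicit constants in Section 5.1 refer to exact arithmetic.

**Lemma A.2.** *In a lifted system, fix a non-random sequence of non-anticipating, possibly randomized strategies. Let $w^t_n$ be the law of $(y_n,b_n)$ under the $t$-th strategy and $h^t$. Suppose $1+\sum_{t<T}\|w_n^{t+1}-w_n^t\|_1\le B$ for every $n$. Then the expected total cost of $(\sigma^t)$ exceeds that of these strategies by at most $3N^2\sqrt{C_TBT}$.*

*Proof.* Condition on the episodes before $t$. The function $\hat V^t_{n+1}$ depends only on $\epsilon^t_{>n}$, which is independent of $\epsilon^t_n$. By backward induction, the conditional means of $\hat Q^t_n$ and $\hat V^t_n$ are the true value functions $Q^t_n$ and $V^t_n$ of $\sigma^t$.

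Under a non-anticipating strategy, $\epsilon_n$ is independent of $(y_n,b_n)$. Hence $\mathbb E\,Q^t_n(y_n,b_n)=\mathbb E[c^t_n(y_n,b_n)+V^t_{n+1}(y_{n+1})]$. Telescoping shows that the cost difference in episode $t$ equals
$$\sum_{n,y,b}w^t_n(y,b)\big[V^t_n(y)-Q^t_n(y,b)\big].$$
The weights are non-random, so in expectation we may replace the bracket by $\hat V^t_n(y)-\hat Q^t_n(y,b)$. This is $Nr^t(b)$ for the forecaster at $(n,y)$. Lemma A.1 and Cauchy–Schwarz over $(y,b)$ bound the total contribution of each $n$ by $3N\sqrt{C_TBT}$. ∎

## B Proofs of Propositions 5.2 and 5.3: upper bounds

*Proof of Proposition 5.2.* The state marginal of $\bar\mu_1$ is $\rho$. That of $\bar\mu_{n+1}$ is the image of $\bar\mu_n$ under $g_n(\cdot,\cdot,\epsilon_n)$. By induction, $\mu_n^{\pi^t,\epsilon}=\bar\mu_n$ for every noise sequence. Moreover, $\bar\mu_n$ is the conditional mean, given the noise, of the empirical distribution in (6). By Jensen's inequality, $J^t(\pi^t)$ is at most the expected cost of $\sigma^t$.

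Compare $\sigma^t$ with the strategy in which each member of the squad follows $\pi^{t,*}$ with its own randomization. Given the noise, the members are independent with law $\mu_n^{\pi^{t,*},\epsilon}$ at step $n$. This strategy therefore costs at most $J^t(\pi^{t,*})+\sum_n\omega_{f^t_n}(k)$.

Its trajectory is generated by $N$ noise draws and $kN$ action draws. Changing their conditional laws one at a time gives
$$\|w^{t+1}_n-w^t_n\|_1\le N(\Delta^h_t+k\Delta^{\pi^*}_t).$$
Apply Lemma A.2 with $B=kN\Delta$ and $C_T\le k\log(T^2|\mathcal A|)$. There are at most $S^k$ triples $(n,y,b)$, which gives the running time. ∎

*Proof of Proposition 5.3.* Use the lifted system with states $y_n=(x_n,\epsilon_{<n})$ and $\mathcal B=\mathcal A$. Its Markov policies are exactly our policies, so we can play $\pi^t=\sigma^t$.

For each history $u$, choose a subgradient $\nabla^t_{n,u}$ of $f^t_n$ at $\mu_n^{\pi^t,u}$ with entries in $[-L,L]$. Set $c^t_n((x,u),a)=\frac12+\nabla^t_{n,u}(x,a)/(2L)$. These costs do not depend on $\epsilon^t$. By convexity,
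$$J^t(\pi^t)-J^t(\pi^{t,*})\le\sum_n\mathbb E_{u}\big\langle\nabla^t_{n,u},\,\mu_n^{\pi^t,u}-\mu_n^{\pi^{t,*},u}\big\rangle,$$
where $u$ is drawn from $h^t$. The right side is $2L$ times the cost difference in the lifted system. Apply Lemma A.2 with $B=N\Delta$. ∎

## C Proof of Proposition 5.4: the verifying population

In this appendix, implied constants are absolute, and $m$ is large in terms of $K$ and $M$.

**Arithmetization.** The formula has at most $3m$ clauses. Divide them into $K$ groups of at most $\lceil3m/K\rceil$ clauses. The *type* of a variable is the set of groups in which it occurs, so there are at most $K^3$ types.

Cut the variables of each type into packets of $b=\lfloor\frac12\log_2m\rfloor$ variables, with at most one incomplete packet per type. Let $R\le m$ be the number of packets. Let $I_i$ be the set of packets whose type contains $i$. These packets consist exactly of the variables of group $i$, so
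$$|I_i|\le\ell:=\big\lceil3\lceil3m/K\rceil/b\big\rceil+K^3,\qquad\ell\log_2q=O(m/K).\tag{8}$$
Packing by type is what avoids a logarithmic loss in (8).

Identify the assignments of packet $j$ with a set $H_j\subset\mathbb F_q$ of size at most $\sqrt m$. Let $P_i$ be the polynomial in the variables indexed by $I_i$, of degree less than $|H_j|$ in variable $j$, that interpolates the indicator that group $i$ is satisfied. By (8), its full table over $\mathbb F_q^{I_i}$ can be computed in time $2^{O(m/K)}$.

Each packet lies in at most three sets $I_i$. Thus $P=\prod_iP_i$ has degree at most $3\sqrt m$ in each variable, and
$$\sum_{y\in H_1\times\dots\times H_R}P(y)=\#\Phi\pmod q.$$

**The population.** Half of the agents are *verifiers*, spread uniformly over labels $s\in[M]$. The others are *recorders*, spread uniformly over points $\theta\in[M]\subset\mathbb F_q$. Actions have no effect on recorders.

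Each noise below is uniform on the stated set and is drawn after the action of its step. Actions outside the set stated for a step are read as a fixed element of it. A verifier that fails a test remembers the failure.

*Phase 1: sum-check.* A verifier first chooses a nonzero claim $C\in\mathbb F_q$. Then, for $j=1,\dots,R$, it chooses a univariate polynomial $p_j$ of degree at most $3\sqrt m$ and tests that $\sum_{y\in H_j}p_j(y)=C$. The noise is $r_j\in\mathbb F_q$, and the verifier replaces $C$ by $p_j(r_j)$.

Let $\beta_i\in\mathbb F_q^\ell$ be the vector $(r_j)_{j\in I_i}$ padded with zeros. We let $P_i$ ignore the padding, so that $P(r)=\prod_iP_i(\beta_i)$.

*Phase 2: recalling the coins.* For $i=1,\dots,K$, the verifier chooses $\tilde\beta_i\in\mathbb F_q^\ell$. The noise is $\alpha_i\in\mathbb F_q^\ell$. From this step the verifier keeps only the two field elements $P_i(\tilde\beta_i)$ and $\langle\alpha_i,\tilde\beta_i\rangle$. At the end of the phase it tests that $\prod_iP_i(\tilde\beta_i)=C$.

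Let $\lambda_1,\dots,\lambda_K$ be the Lagrange polynomials for the nodes $1,\dots,K$, and define
$$\alpha(\theta)=\sum_i\lambda_i(\theta)\alpha_i,\qquad\beta(\theta)=\sum_i\lambda_i(\theta)\beta_i,\qquad\Psi(\theta)=\langle\alpha(\theta),\beta(\theta)\rangle.$$
The polynomial $\Psi$ has degree at most $2K-2$, and $\Psi(i)=\langle\alpha_i,\beta_i\rangle$ for $i\in[K]$. The vectors $\alpha(\theta)$ and $\beta(\theta)$ are linear in the noise. A recorder with point $\theta$ accumulates them during Phases 1 and 2, using $2\ell$ field elements.

*Phase 3: spreading a disagreement.* The verifier chooses a polynomial $\tilde\Psi$ of degree at most $2K-2$ and tests that $\tilde\Psi(i)=\langle\alpha_i,\tilde\beta_i\rangle$ for all $i\in[K]$. The noise is a shift $c\in[M]$. Write $\oplus$ for addition modulo $M$, with values in $[M]$.

A verifier with label $s$ takes the value $v=\tilde\Psi(s\oplus c)$, or $v=\bot$ if it has failed any test. A recorder with point $\theta$ takes the label $s$ for which $s\oplus c=\theta$, and the value
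$$v^*_s=\Psi(\theta)=\Psi(s\oplus c).$$
Each label now holds verifiers and recorders, each of mass $1/(2M)$.

*Phase 4: signs.* Actions are ignored. Over $M(q+1)$ steps, the noise reveals independent signs $\xi(s,v)$ for $s\in[M]$ and $v\in\mathbb F_q\cup\{\bot\}$. An agent with label $s$ and value $v$ takes the sign $\xi(s,v)$ if it is a verifier, and $-\xi(s,v)$ if it is a recorder.

**Size.** A state, action or noise symbol consists of $O(\ell+\sqrt m+K)$ field elements and $O(\log M)$ further bits. By (8), this is $O(m/K)$ bits. The horizon is at least $q$ and polynomial in $m$. All transition tables can therefore be written in time $2^{O(m/K)}$.

**Proof of (a).** Let $\nu_s$ be the distribution of values among the verifiers with label $s$. It is determined before Phase 4, and
$$\tau_s=\frac12\Big(\sum_v\nu_s(v)\xi(s,v)-\xi(s,v_s^*)\Big).\tag{9}$$
Replacing $\xi$ by $-\xi$ negates every $\tau_s$.

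**Proof of (b).** Let every verifier claim $\#\Phi\bmod q$ and choose
$$p_j(y)=\sum_{y'\in H_{j+1}\times\dots\times H_R}P(r_1,\dots,r_{j-1},y,y'),\tag{10}$$
followed by $\tilde\beta_i=\beta_i$ and $\tilde\Psi=\Psi$. Each choice depends only on past noise, so this is a policy. All tests pass, $\nu_s$ is the point mass at $v_s^*$, and (9) vanishes.

**Proof of (c).** Fix a policy and follow one verifier with label $s$. Its initial claim is false, because $\#\Phi=0$.

Suppose its claim is false before step $j$ of Phase 1 and it passes the test. Then its polynomial differs from (10). The new claim is thus false except with probability $3\sqrt m/q$. Outside an event of probability $3R\sqrt m/q$, the verifier ends Phase 1 having failed or with $C\ne P(r)$.

In the latter case, passing Phase 2 requires $\tilde\beta_i\ne\beta_i$ for some $i$. The vector $\alpha_i$ is drawn after $\tilde\beta_i$ is chosen. So for each $i$,
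$$\mathbb P\big(\tilde\beta_i\ne\beta_i\text{ and }\langle\alpha_i,\tilde\beta_i\rangle=\Psi(i)\big)\le1/q.$$
Outside these events, passing all tests forces $\tilde\Psi\ne\Psi$. The two polynomials then agree at fewer than $2K$ points, and $s\oplus c$ is uniform on $[M]$ and independent of both. Consequently, for large $m$,
$$\mathbb E\,\nu_s(v^*_s)=\mathbb P(v=v^*_s)\le\frac{3m^{3/2}+K}{q}+\frac{2K}M\le\frac14.\tag{11}$$

Put $\varrho_s=1-\nu_s(v_s^*)$. Condition on Phases 1–3 and on the signs $\xi(s,v_s^*)$, $s\in[M]$. By (9), the conditional mean of $\tau_s$ is $-\frac12\varrho_s\xi(s,v_s^*)$.

Khinchin's inequality [24] states that $\mathbb E|\sum_sa_s\xi_s|\ge\|a\|_2/\sqrt2$ for independent uniform signs. Applying Jensen, Khinchin, Cauchy–Schwarz and (11) in turn gives, for nonempty $U$,
$$\mathbb E\Big|\sum_{s\in U}\tau_s\Big|\ge\frac1{2\sqrt2}\,\mathbb E\sqrt{\sum_{s\in U}\varrho_s^2}\ge\frac{\sum_{s\in U}\mathbb E\varrho_s}{2\sqrt{2|U|}}\ge\frac{3\sqrt{|U|}}{8\sqrt2}\ge\frac{\sqrt{|U|}}4.\qquad∎$$

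**Remark C.1.** Agents may also carry a permanent *tag*, drawn independently at the start from a fixed rational distribution on $[d]$. This multiplies the size by a constant. The proof is unchanged, since (11) allows arbitrary private randomization. Within each final label, the tags keep their initial distribution.

## D Proof of Proposition 5.5: fluctuation and sampling bias

Write $\gamma=\gamma_f(M)$, and let $L$ be the Lipschitz constant of $f$.

**Step 1: short increments.** Suppose $u\in\mathcal S_d$ has all coordinates at least $1/(2M)$. Suppose also that $\sum_iv_i=0$ and $|v_i|\le\frac1{8d}\sqrt{u_i/M}$ for all $i$. Then $u\pm v\in\mathcal S_d$, and we claim that $D^2f(u;v)\le\gamma$.

Let $i'$ index a largest coordinate of $u$. For $i\ne i'$, the integer $j_i=\lfloor2Mu_i\rfloor$ lies in $[M]$ and is at least $Mu_i$. So $(j_i,i,i',u)$ is admissible in (7), and $d|v_i|\le\sqrt{j_i}/(8M)$. The function $D^2f(u;\cdot)$ is even and convex, so it is at most $\gamma$ at $dv_i(e_i-e_{i'})$. The vector $v$ is the average of these $d$ vectors, the one with $i=i'$ being zero. Convexity proves the claim.

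**Step 2: long increments.** Let $z\in\mathcal S_d$ have all coordinates at least $1/M$. Let $\nabla$ be a subgradient at $z$ with $\|\nabla\|_\infty\le L$, and put $E_z(y)=f(y)-f(z)-\langle\nabla,y-z\rangle\ge0$. We claim that
$$E_z(y)\le\big(4+512d^2M\chi^2(y,z)\big)\gamma\qquad\text{for all }y\in\mathcal S_d\text{ with }y\ge z/2.\tag{12}$$

For $y\ne z$, take $l=\lceil8d\sqrt{2M\chi^2(y,z)}\rceil$ and $v=(y-z)/l$. Then $|v_i|\le\frac1{8d}\sqrt{z_i/(2M)}$. Every point $u$ of the segment $[z,y]$ satisfies $u\ge z/2$, so Step 1 applies to $(u,v)$.

The numbers $a_p=E_z(z+pv)$, for $-1\le p\le l$, therefore have second differences at most $2\gamma$. Since $a_0=0\le a_{-1}$, we get $a_p-a_{p-1}\le2p\gamma$ for $p\ge1$. Thus $a_l\le l(l+1)\gamma\le2l^2\gamma$, which gives (12).

**Step 3: a floor for $\gamma$.** Since $f$ is continuous and not affine, some point $z$ of the relative interior has no neighborhood on which $f$ is affine. Hence $E_z(y)>0$ for some $y\ge z/2$. Fix this pair. By (12), there are $c''_f>0$ and an integer $M_f\ge d$ such that
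$$\gamma\ge c_f''/M\qquad\text{for all }M\ge M_f.\tag{13}$$

**Step 4: sampling.** Given $z^0\in\mathcal S_d$, let $z=(1-d/M)z^0+\mathbf 1/M$, so that $\|z-z^0\|_1\le2d/M$. Coupling the samples shows that the sampling biases at $z$ and $z^0$ differ by at most $4dL/M$. The bias at $z$ equals $\mathbb E\,E_z(\hat z)$, where $\hat z=\hat z_k$.

Form $y$ from $\hat z$ by raising each coordinate below $z_i/2$ to $z_i/2$. Take the required mass from coordinates above $z_i$, without bringing them below $z_i$. This is possible because $\sum_i(\hat z_i-z_i)_+=\sum_i(z_i-\hat z_i)_+$. No coordinate moves away from $z$, so $\mathbb E\chi^2(y,z)\le\mathbb E\chi^2(\hat z,z)\le d/k$. The inequality $(x-a)_+\le x^2/(4a)$ gives
$$\mathbb E\|y-\hat z\|_1=2\sum_i\mathbb E\big(z_i/2-\hat z_i\big)_+\le\sum_i\frac{\operatorname{Var}\hat z_i}{z_i}\le\frac dk.$$
The function $E_z$ is $2L$-Lipschitz. Combining these bounds with (12) and (13), for $M\ge\max(k,M_f)$,
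$$\omega_f(k)\le\Big(4+512d^3\frac Mk\Big)\gamma+\frac{6dL}k\le\Big(516d^3+\frac{6dL}{c_f''}\Big)\frac Mk\,\gamma.\qquad∎$$

## E Proofs of Theorem 5.1 and its corollaries

**Upper bounds.** Theorem 5.1(i) follows from Proposition 5.2, since $S^k\le ST$ and the total sampling bias of an episode of an $f$-instance is at most $\omega_f(k)$. For Corollary 5.6, solve the squad MDP by dynamic programming and use step 2 of Algorithm 1. The first two paragraphs of the proof of Proposition 5.2 bound the excess loss by $\omega_f(k)$.

**From a gap to a regret bound.** The lower bounds share the following step.

**Lemma E.1.** *Assume rETH. There is an integer $C_1\ge1$, depending only on $c_0$, with the following property. Fix an integer $k'\ge1$, let $K=C_1k'$, and fix $M\ge16K$ and a continuous $f$. Turn the models of Proposition 5.4 into $f$-instances by a fixed rule that assigns a class to each label, sign and tag.*

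*Suppose there are constants $v_0$ and $\Gamma>0$ such that the optimal loss is at most $v_0$ in case (b) and at least $v_0+\Gamma$ in case (c). Let $T=S^{k''}$ for a fixed integer $0\le k''\le k'$. Then every learner running in time $O(S^{k'})$ has regret greater than $\Gamma T/2$ against the optimal policy on arbitrarily large instances.*

*Proof.* Suppose some learner has regret at most $\Gamma T/2$ on all large enough instances. Given a sparse formula $\Phi$ with $m$ large, take the first $m$ primes in $[m^2,m^3]$. Their product exceeds $2^m$. So if $\Phi$ is satisfiable, one of them does not divide $\#\Phi$.

For each prime, build the instance and simulate the learner. From its output tables and the noise, compute the population distributions and the realized average loss. If $\Phi$ is satisfiable, the mean of this quantity is at most $v_0+\Gamma/2$ for some prime. Otherwise it is at least $v_0+\Gamma$ for every prime, because $\pi^t$ is independent of $\epsilon^t$.

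Since $\Gamma$ is a constant, a finite table of approximate values of $f$ gives enough accuracy. By Hoeffding's inequality, $m$ independent runs per prime distinguish the two cases with high probability.

Each run takes time polynomial in the construction time and the learner's time. The total is $\mathrm{poly}(m)\,2^{O(k'm/K)}$, with an absolute constant in the exponent. For $C_1$ large enough this is $O(2^{c_0m})$, contradicting rETH. ∎

*Proof of Theorem 5.1(ii).* With $T=S^k$, the learner runs in time at most $S^{k'}$, where $k'=2\kappa k$. Take $K=C_1k'$ and $M=\max(16K,M_f)$. Then $k\le M\le(32C_1+M_f)\kappa k$.

By continuity, there is an admissible choice $(j,i,i',z)$ in (7), with $z$ rational, whose value $\Gamma$ is at least $\gamma_f(M)/2>0$. It does not depend on the formula.

Assign agents with label $s\le j$ to class $i$ if their sign is positive, and to class $i'$ otherwise. If $j<M$, assign the other agents to the class given by their tag, whose law is
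$$\frac{z-\frac j{2M}(e_i+e_{i'})}{1-j/M}.$$
The final class distribution is then
$$z+Z(e_i-e_{i'}),\qquad Z=\frac1{2M}\sum_{s\le j}\tau_s.$$

In case (b), some policy has loss $f(z)$. For case (c), note that $\psi(y)=D^2f(z;y(e_i-e_{i'}))$ is convex and nondecreasing on $[0,j/(2M)]$. By (a), Jensen's inequality and (c), every policy satisfies
$$J(\pi)-f(z)=\mathbb E\,\psi(|Z|)\ge\psi(\mathbb E|Z|)\ge\psi\Big(\frac{\sqrt j}{8M}\Big)=\Gamma.$$
Lemma E.1 and Proposition 5.5 now give, on arbitrarily large instances,
$$R_T\ge\frac{T\gamma_f(M)}4\ge\frac{c'_f}{4(32C_1+M_f)\kappa}\,T\omega_f(k).\qquad∎$$

*Proof of the lower bound in Corollary 5.6.* Repeat this argument with $T=1$ and $k'=k$. ∎

*Proof of Corollary 5.7.* Take $k'$ and $K$ as above. Let $M$ be the least multiple of $d/2$ that is at least $16K$, so that $M\le32C_1\kappa k+d$. Divide the labels into $d/2$ blocks $U_p$ of size $2M/d$. Let the class of an agent be the pair formed by its block and its sign. The class masses are
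$$z_{p,\pm}=\frac1d\pm\frac1{2M}\sum_{s\in U_p}\tau_s.$$
In case (b), both objectives can be made zero. In case (c), every policy has
$$\mathbb E\,\mathrm{TV}(z)\ge\frac d2\cdot\frac1{2M}\cdot\frac14\sqrt{\frac{2M}d}=\sqrt{\frac d{128M}}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{KL}(z)\ge2\big(\mathbb E\,\mathrm{TV}(z)\big)^2\ge d/(64M)$. Lemma E.1, applied with these gaps, gives both bounds. ∎
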